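\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\def\qed{{\hfill{\vrule height5pt width3pt depth0pt}\medskip}}

\begin{document}
\begin{center}
{\Large \bf Optimal covering of ordinary differential inclusions
by ODEs with constant parameters}

\vskip 0.5cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the smallest compact convex set of constants $c$ for which the
equations $x'=f(x)+c$ cover the time-$h$ reachable set of
$x'\in f(x)+[\epsilon]$, for every $C^1$ vector field $f$ with prescribed
component-wise bounds on $Df$, one-sided on the diagonal. It exists exactly
when $h$ is below a critical step, and it is given by an explicit formula
involving all orderings of the coordinates. When a Lipschitz constant is
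prescribed instead, we find the best enlargement factor valid for all norms
and dimensions.
\end{abstract}

\section{Introduction}

The aim of this paper is to determine how much a perturbation has to be
enlarged before an ODE with a constant interval parameter covers a
differential inclusion. The question comes from the paper \cite{KZ} of Kapela
and Zgliczy\'nski.

Consider the inclusion
\begin{equation}
 x'\in f(x)+[\epsilon],\qquad
 [\epsilon]=\prod_{i=1}^n[-\epsilon_i,\epsilon_i],\quad \epsilon_i>0,
 \label{eq:incl}
\end{equation}
where $f$ is $C^1$, together with the equations
\begin{equation}
 x'=f(x)+c,\qquad c\in P\subset\R^n. \label{eq:ode}
\end{equation}
A rigorous ODE solver, such as the Lohner algorithm \cite{Lo}, applies
directly to (\ref{eq:ode}). Conjecture~1 in \cite{KZ} says that for
$P=[\epsilon]$ each point reached by (\ref{eq:incl}) is reached by
(\ref{eq:ode}) at the same time and from the same initial condition. It is
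stated there as a warning, and is refuted by a resonantly forced oscillator.
The algorithm of \cite{KZ} therefore integrates the unperturbed equation and
adds an error term. This term is computed either from a logarithmic norm or
from a matrix $J$ such that
\begin{equation}
 \frac{\partial f_i}{\partial x_i}\le J_{ii},\qquad
 \left|\frac{\partial f_i}{\partial x_j}\right|\le J_{ij}
 \quad\mbox{for } i\ne j. \label{eq:J}
\end{equation}

We ask the following question. \emph{Given $J$, $\epsilon$ and a time step
$h$, which sets $P$ make the conjecture true at time $h$ for all $f$
satisfying (\ref{eq:J})?}

The answer depends on the linear orders $\prec$ of $\{1,\dots,n\}$. Let
$N_\prec$ be the matrix with entries $J_{ij}$ for $i\prec j$ and zeros
elsewhere, including the diagonal. We set
\begin{equation}
 \Phi(h)=\int_0^h e^{Js}\,ds,\qquad M_\prec=N_\prec\Phi(h),\qquad
 c_\prec=(I-M_\prec)^{-1}(I+M_\prec)\epsilon. \label{eq:main}
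\end{equation}
If all matrices $M_\prec$ have spectral radius less than one, then the
smallest compact convex $P$ is the convex hull of the boxes $[c_\prec]$.
Otherwise no bounded $P$ works. This is Theorem~\ref{thm:main}. Its
optimality part holds for each $J$, $\epsilon$ and $h$, with smooth
autonomous examples in the given dimension $n$.

Two consequences follow. For a Hurwitz matrix $J$, one bounded set works for
all times if and only if $J+N_\prec$ is Hurwitz for every order. Also, the
optimal box is NP-hard to compute, although a simple upper bound agrees with
it up to $O(h^2)$.

We also consider bounds on $Df$ expressed through norms. A bound on the
Euclidean or the maximum logarithmic norm is not enough, even in the plane.
For a Lipschitz constant $L$ we find the best enlargement factor valid for all
norms and dimensions. It is finite exactly when $Lh<3.4161\ldots$

The replacement of measurable inputs by finite-dimensional families has been
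studied before. Veliov \cite{V} estimates the resulting loss in the reachable
set. Serry \cite{Se} uses piecewise constant inputs for inner approximations
in linear systems. The closest work on outer bounds is \cite{ZC}. There the
moments of the input are matched by constants, or by two-parameter functions
of a larger amplitude, and a remainder is added to the result. Here the
endpoints agree exactly and there is no remainder. We do not know of an
earlier determination of the parameter set needed for this. Choosing a
constant forcing term so as to meet a boundary condition is also the basis of
Samoilenko's method of periodic successive approximations (see \cite{RS}).
The integral operator used in Section~\ref{sec:norms} and the number
$3.4161\ldots$ are known from the convergence theory of that method.

In Section~\ref{sec:cover} we define covering sets and recall some facts on
nonnegative matrices. Section~\ref{sec:upper} contains the upper bound and
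Section~\ref{sec:lower} shows that it is optimal. The consequences are derived
in Section~\ref{sec:cases}, and the norms are treated in
Section~\ref{sec:norms}. The last two sections describe one step of the
resulting algorithm and discuss examples.

\subsection{Basic notation}

Inequalities, maxima and absolute values $|x|$ of vectors and matrices are
understood entry by entry. For $a\ge0$ we write $[a]=\{x\ |\ |x|\le a\}$. The
vector of ones is $\mathbf 1$, and $\rho(M)$ is the spectral radius of $M$. A
matrix is \emph{Hurwitz} if its eigenvalues have negative real parts.

For a bounded measurable $u$, we denote by $\varphi(t,x_0,u)$ the absolutely
continuous solution of $x'=f(x)+u(t)$, $x(0)=x_0$. A vector $c$ is identified
with a constant function. Differential equations and inequalities are required
to hold almost everywhere.

\subsection{A short time step does not help}

The choice $P=[\epsilon]$ fails for arbitrarily short steps as soon as the
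equations are coupled. Let $A=Df(x_0)$ and $A_{ij}\ne0$ for some $i\ne j$.
Take $u_i=\epsilon_i$, $u_j(t)=\epsilon_j\sgn(A_{ij})\sgn(h/2-t)$, and set the
other components to zero. Suppose that a constant $c\in[\epsilon]$ gives the
same endpoint. Let $z(t)=\varphi(t,x_0,u)-\varphi(t,x_0,c)=O(h)$, and let
$\bar u$ be the mean of $u$. As $h\to0$ we have
\[
 c=\bar u+\frac1h\int_0^h (A+o(1))z\,dt,\qquad
 z(t)=\int_0^t(u-\bar u)\,ds+O(h^2).
\]
Hence $c_i=\epsilon_i+\frac h4|A_{ij}|\epsilon_j+o(h)>\epsilon_i$, which is a
contradiction.

\section{Covering sets, basic facts}
\label{sec:cover}

We fix $h>0$, a vector $\epsilon$ with positive entries, and a matrix
$J\in\R^{n\times n}$ with nonnegative off-diagonal entries. Let
\begin{align*}
 \mathcal A(J)&=\{A\in\R^{n\times n}\ |\ A_{ii}\le J_{ii},\
   |A_{ij}|\le J_{ij}\mbox{ for }i\ne j\},\\
 \mathcal F(J)&=\{f\in C^1(\R^n,\R^n)\ |\ Df(x)\in\mathcal A(J)
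   \mbox{ for all }x\}.
\end{align*}
The set $\mathcal A(J)$ is closed and convex. By \cite[Lemma 8]{KZ}, if
$z'=A(t)z+w(t)$, where $A(t)\in\mathcal A(J)$ and $A,w$ are bounded and
measurable, then
\begin{equation}
 |z(t)|\le e^{Jt}|z(0)|+\int_0^t e^{J(t-s)}|w(s)|\,ds. \label{eq:KZ}
\end{equation}
In particular, for $f\in\mathcal F(J)$ the solution $\varphi(t,x_0,u)$ exists
on $[0,h]$.

\begin{definition}
A compact set $P\subset\R^n$ is a \emph{covering set} at time $h$ if for every
$f\in\mathcal F(J)$, every $x_0\in\R^n$ and every measurable
$u:[0,h]\to[\epsilon]$ there is $c\in P$ such that
$\varphi(h,x_0,u)=\varphi(h,x_0,c)$.
\end{definition}

We will use the following standard facts (see \cite{BP}).
\begin{itemize}
\item For $t\ge0$ we have $e^{Jt}\ge{\rm diag}(e^{J_{ii}t})\ge0$. Hence
$\Phi(t)$ is nonnegative and nondecreasing in $t$.
\item On nonnegative matrices $\rho$ is continuous and nondecreasing, and
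$\rho(M)$ is an eigenvalue with a nonnegative left eigenvector. If $Md<d$ for
some $d>0$, then $\rho(M)<1$. If $\rho(M)<1$, then
$(I-M)^{-1}=\sum_{k\ge0}M^k\ge0$.
\item If $J$ is Hurwitz and $N\ge0$, then $J+N$ is Hurwitz if and only if
$\rho(-NJ^{-1})<1$. This is the theorem on regular splittings.
\end{itemize}

The basic condition in this paper is
\begin{equation}
 \rho(M_\prec)<1\qquad\mbox{for every linear order }\prec. \tag{H}
\end{equation}
By monotonicity and continuity it holds exactly for $h<h_*$, where
$h_*\in(0,\infty]$ depends only on $J$. We call $h_*$ the \emph{critical
step}. Under (H) we have
\begin{equation}
 c_\prec=\epsilon+2\sum_{k\ge1}M_\prec^k\epsilon, \label{eq:series}
\end{equation}
and we define
\[
 P_*={\rm conv}\bigcup_\prec\,[c_\prec],\qquad
 \hat\epsilon=\max_\prec c_\prec.
\]
The box $[\hat\epsilon]$ is the interval hull of $P_*$. Both sets increase
with $h$.

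\section{Bounds for the constant parameter}
\label{sec:upper}

\subsection{Estimates for a linear boundary value problem}

The difference of two trajectories with common endpoints solves a problem of
the form
\begin{equation}
 z'=A(t)z+u(t)-c,\qquad z(0)=z(h)=0. \label{eq:bvp}
\end{equation}
We estimate $c$ by means of the adjoint equation. The order in the next lemma
records when the components of the adjoint solution first vanish.

\begin{lemma}
\label{lem:adjoint}
Assume (H). Let $B:[0,h]\to\mathcal A(J)$ be bounded and measurable, and let
the row vector $p$ solve $p'=pB(s)$. Then there is an order $\prec$ such that
\begin{equation}
 \int_0^h|p(s)|\,\epsilon\,ds\le\left|\int_0^hp(s)\,ds\right|c_\prec.
 \label{eq:adjoint}
\end{equation}
\end{lemma}
\textbf{Proof:} Let $\theta_j$ be the first zero of $p_j$ in $[0,h]$, with
$\theta_j=\infty$ if there is none. Choose an order for which
$\theta_i>\theta_j$ implies $i\prec j$. We split $|p|=q+y$, where
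\[
 q_j(s)=\begin{cases}|p_j(s)|&\text{for }s<\theta_j,\\
 0&\text{for }s\ge\theta_j.\end{cases}
\]
The row vectors $q$ and $y$ are nonnegative and absolutely continuous, and
$y(0)=0$.

For almost every $s>\theta_j$ we have
\[
 y_j'=\sgn(p_j)\,p_j'\le y_jJ_{jj}+\sum_{i\ne j}(y_i+q_i)J_{ij}.
\]
If $q_i(s)\ne0$ in this sum, then $\theta_i>s>\theta_j$, so $i\prec j$. Hence
$y_j'\le(yJ+qN_\prec)_j$. The same inequality holds for $s<\theta_j$, because
there $y_j=y_j'=0$ and the right hand side is nonnegative. Thus
\[
 y'\le yJ+qN_\prec.
\]
Since $e^{Jt}\ge0$, variation of constants gives
$y(s)\le\int_0^sq(\sigma)N_\prec e^{J(s-\sigma)}d\sigma$. Let
$Q=\int_0^hq$, $Y=\int_0^hy$ and $\ell=\int_0^hp$. One more integration yields
\begin{equation}
 Y\le\int_0^hq(\sigma)N_\prec\Phi(h-\sigma)\,d\sigma\le QM_\prec.
 \label{eq:YQ}
\end{equation}

The function $p_j$ has a constant sign before $\theta_j$, so
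$Q_j\le|\ell_j|+Y_j$. Together with (\ref{eq:YQ}) this gives
$Q(I-M_\prec)\le|\ell|$. Since $(I-M_\prec)^{-1}\ge0$, we obtain
\[
 \int_0^h|p|\,ds=Q+Y\le Q(I+M_\prec)\le|\ell|(I-M_\prec)^{-1}(I+M_\prec).
\]
Multiplication by $\epsilon$ gives (\ref{eq:adjoint}).
\qed

\begin{lemma}
\label{lem:bvp}
Assume (H). Let $A:[0,h]\to\mathcal A(J)$ and $u:[0,h]\to[\epsilon]$ be
bounded and measurable. If (\ref{eq:bvp}) has a solution, then $c\in P_*$.
\end{lemma}
\textbf{Proof:} Consider the $n$-dimensional space of solutions of
$p'(s)=p(s)A(h-s)$. By Lemma~\ref{lem:adjoint} the linear map
$p\mapsto\int_0^hp$ is injective on this space. Therefore every row vector
$\ell$ is the integral of some solution $p$. For this solution
\[
 \frac{d}{dt}\big(p(h-t)z(t)\big)=p(h-t)(u(t)-c).
\]
From the boundary conditions and Lemma~\ref{lem:adjoint} it follows that
\[
 \ell c=\int_0^hp(h-t)u(t)\,dt\le\max_\prec|\ell|c_\prec
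 =\max_{x\in P_*}\ell x.
\]
Since $\ell$ is arbitrary and $P_*$ is compact and convex, $c\in P_*$.
\qed

\subsection{Nonlinear equations}

The next lemma turns a bound on $c$ into the existence of $c$. We state it in
a form which will also serve in Section~\ref{sec:norms}.

\begin{lemma}
\label{lem:cont}
Let $\mathcal A$ be a closed convex set of matrices, let $K\subset\R^n$ be a
compact convex set containing $0$, and let $P\subset\R^n$ be compact. Assume
that $c\in P$ whenever (\ref{eq:bvp}) holds with bounded measurable
$A(t)\in\mathcal A$ and $u(t)\in K$.

Let $W\subset\R^n$ be open and convex, let $f:W\to\R^n$ be $C^1$ with
$Df(W)\subset\mathcal A$, and let $x_0\in W$. Assume that
$\varphi(t,x_0,w)$ exists in $W$ for $t\in[0,h]$ whenever $w$ is a measurable
function with values in $K$ or a constant from $P$.

Then for every measurable $u:[0,h]\to K$ there is exactly one $c\in P$ with
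$\varphi(h,x_0,u)=\varphi(h,x_0,c)$.
\end{lemma}
\textbf{Proof:} For $u=0$ and a fixed $A(\cdot)$, the pairs $(z,c)$ solving
(\ref{eq:bvp}) form a linear space. Since $P$ is bounded, $c=0$ for all such
pairs. In particular $0\in P$.

The map $E(c)=\varphi(h,x_0,c)$ is defined and $C^1$ on an open set
$\Omega\supset P$. If $DE(c)d=0$, then the variational equation gives a
solution of (\ref{eq:bvp}) with $u=0$ and with the constant $-d$. Hence $d=0$.
By the inverse function theorem $E(\Omega)$ is open.

For two trajectories $x_1,x_2$ in $W$ we have
$f(x_1)-f(x_2)=A(t)(x_1-x_2)$, where
\[
 A(t)=\int_0^1Df\big(x_2(t)+\sigma(x_1(t)-x_2(t))\big)\,d\sigma
 \in\mathcal A.
\]
It follows that $E$ is injective. It also follows that if $c\in\Omega$ and
$E(c)=\varphi(h,x_0,w)$ for some $w$ with values in $K$, then $c\in P$.
Therefore
\[
 \{\sigma\in[0,1]\ |\ \varphi(h,x_0,\sigma u)\in E(P)\}
 =\{\sigma\in[0,1]\ |\ \varphi(h,x_0,\sigma u)\in E(\Omega)\}.
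\]
The first set is closed and contains $0$. The second is open in $[0,1]$. Hence
both contain $1$.
\qed

From Lemmas~\ref{lem:bvp} and~\ref{lem:cont} we obtain the upper bound.

\begin{theorem}
\label{thm:upper}
Assume (H). Let $f$ be $C^1$ and satisfy (\ref{eq:J}) on an open convex set
$W$. Assume that the solutions of (\ref{eq:incl}), and of (\ref{eq:ode}) with
$P=P_*$, starting at $x_0$ exist in $W$ on $[0,h]$.

Then for every measurable $u:[0,h]\to[\epsilon]$ there is exactly one
$c\in P_*$ with $\varphi(h,x_0,u)=\varphi(h,x_0,c)$. In particular $P_*$ is a
covering set.
\end{theorem}

\section{Optimality of the bounds}
\label{sec:lower}

We fix an order and renumber the coordinates so that
$1\prec2\prec\dots\prec n$. We write $M=M_\prec$. In our examples the
perturbation first grows as fast as (\ref{eq:KZ}) allows. Shortly before time
$h$ the coordinates are damped one after another, each much faster than the
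previous one.

\subsection{A non-autonomous linear example}

For small $\delta>0$ and $i=1,\dots,n$ let
\[
 t_i=h-\delta^{2i-1},\qquad k_i=\delta^{-2i},\qquad t_{n+1}=h.
\]
For $t\in\R$ we define $A^\delta(t)\in\mathcal A(J)$ by
\[
 A^\delta_{ii}(t)=\begin{cases}J_{ii}&\text{for }t<t_i,\\
 -k_i&\text{for }t\ge t_i,\end{cases}
 \qquad
 A^\delta_{ij}(t)=\begin{cases}J_{ij}&\text{for }t<t_1,\\
 -J_{ij}&\text{for }t\ge t_1\end{cases}\quad(i\ne j).
\]
Observe that the $j$-th column is constant on $[t_j,\infty)$. For
$a,b\in\R^n$ let $w_{a,b}$ be equal to $a$ on $[0,t_1)$ and to $b$ on
$[t_1,h]$.

\begin{lemma}
\label{lem:layer}
Let $z'=A^\delta(t)z+w_{a,b}(t)$ and $z(0)=0$. Then, uniformly for $a,b$ in a
bounded set,
\[
 k_iz_i(h)=(b-Ma)_i+O(\delta),\qquad i=1,\dots,n.
\]
\end{lemma}
\textbf{Proof:} By (\ref{eq:KZ}), $z$ is bounded independently of $\delta$.
Let $r=\Phi(h)a$. We have $z(t_1)=\Phi(t_1)a=r+O(\delta)$. On $[t_1,t_j]$ the
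derivative $z_j'$ is $O(1)$, so $z_j=r_j+O(\delta)$ there. For $t\ge t_j$,
\begin{equation}
 z_j(t)=e^{-k_j(t-t_j)}z_j(t_j)+\int_{t_j}^te^{-k_j(t-s)}g_j(s)\,ds,
 \label{eq:layer}
\end{equation}
where $g_j=b_j-\sum_{m\ne j}J_{jm}z_m=O(1)$. For $j<n$ we have
$k_j(t_{j+1}-t_j)=\delta^{-1}-\delta$, so $z_j=O(\delta)$ on $[t_{j+1},h]$.
Consequently, on $[t_i,t_{i+1}]$,
\[
 g_i=b_i-\sum_{j>i}J_{ij}r_j+O(\delta)=(b-Ma)_i+O(\delta).
\]

Now take $j=i$ and $t=h$ in (\ref{eq:layer}) and multiply by $k_i$. The first
term is $O(k_ie^{-1/\delta})=O(\delta)$. The measure $k_ie^{-k_i(h-s)}ds$
gives mass $1-e^{-1/\delta}$ to $[t_i,h]$ and mass at most $\delta$ to
$[t_{i+1},h]$. The assertion follows.
\qed

\subsection{Autonomous examples}

To remove the dependence on time without adding a variable, we use the
coordinate $x_j$ as a clock for the $j$-th column. Let $\chi$ be a smooth
probability density supported in $(0,1)$. For $0<\eta<t_1$ we put
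\[
 A^{\delta,\eta}(t)=\int_0^1\chi(\sigma)A^\delta(t+\eta\sigma)\,d\sigma.
\]
This function is smooth and takes values in $\mathcal A(J)$. It is constant
near $t=0$, and its $j$-th column is constant on $[t_j,\infty)$. It converges
to $A^\delta$ in $L^1(0,h)$ as $\eta\to0$.

\begin{lemma}
\label{lem:auto}
Let $\delta$ be small, and let $\eta$ be small depending on $\delta$. Then
there is a $C^\infty$ field $f\in\mathcal F(J)$ such that
$Df(\varphi(t,0,0))=A^{\delta,\eta}(t)$ for $t\in[0,h]$.
\end{lemma}
\textbf{Proof:} First let $v'=A^\delta v$, $v(0)=\mathbf 1$. By (\ref{eq:KZ}),
$v$ is bounded independently of $\delta$. On $[0,t_1]$ we have
$v_j(t)\ge e^{J_{jj}t}$, and on $[t_1,t_j]$ we have $v_j'=O(1)$. Hence for
small $\delta$
\begin{equation}
 v_j\ge\beta\quad\mbox{on }[0,t_j], \label{eq:clock1}
\end{equation}
with $\beta>0$ independent of $\delta$. After $t_j$ we have
$v_j'\ge-k_jv_j-C$, with $C$ independent of $\delta$. Thus
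\[
 v_j(t_j+\sigma)\ge\beta e^{-k_j\sigma}-\frac C{k_j}(1-e^{-k_j\sigma}),
\]
and for $0<s\le h-t_j\le\delta$ we obtain
\begin{equation}
 \frac1s\int_{t_j}^{t_j+s}v_j\,dt\ge
 \frac{1-e^{-k_js}}{k_js}\,(\beta-C\delta). \label{eq:clock2}
\end{equation}
For a fixed small $\delta$, the right hand side has a positive lower bound.

From now on let $A=A^{\delta,\eta}$, $v'=Av$, $v(0)=\mathbf 1$, and
$\gamma(t)=\int_0^tv$. As $\eta\to0$, this solution converges uniformly to the
previous one. So for small $\eta$, (\ref{eq:clock1}) and (\ref{eq:clock2})
give
\[
 \gamma_j'>0\ \mbox{ on }[0,t_j],\qquad
 \gamma_j(t)>\gamma_j(t_j)\ \mbox{ for }t_j<t\le h.
\]
Define $a_{ij}$ on $[0,\gamma_j(t_j)]$ by $a_{ij}(\gamma_j(t))=A_{ij}(t)$ for
$0\le t\le t_j$, and extend it continuously to $\R$ by constants. It is
smooth, because $\gamma_j$ is a local diffeomorphism at each point of
$[0,t_j]$, while $A_{ij}$ is constant near $0$ and on $[t_j,\infty)$. Since
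$\gamma_j$ stays above $\gamma_j(t_j)$ after $t_j$, the identity
$a_{ij}(\gamma_j(t))=A_{ij}(t)$ holds on the whole of $[0,h]$. We set
\[
 f_i(x)=1+\sum_{j=1}^n\int_0^{x_j}a_{ij}(\xi)\,d\xi.
\]
The conditions defining $\mathcal A(J)$ concern single entries, so
$f\in\mathcal F(J)$. We have $Df(\gamma)=A$, hence $(f(\gamma))'=Av=v'$. Since
$f(0)=v(0)$, it follows that $f(\gamma)=v=\gamma'$. Therefore
$\gamma(t)=\varphi(t,0,0)$.
\qed

\begin{lemma}
\label{lem:nec}
Every covering set $P$ contains a vector $c$ such that
\begin{equation}
 (I-M)c=(I+M)\epsilon. \label{eq:nec}
\end{equation}
Condition (H) is not assumed here.
\end{lemma}
\textbf{Proof:} Take $f$ from Lemma~\ref{lem:auto}. For $R>0$ the field
$f_R(x)=Rf(x/R)$ also belongs to $\mathcal F(J)$. Its solution starting at $0$
with the input $w_{a,b}$ ends at
\[
 R\,\varphi(h,0,w_{a,b}/R)=R\,\varphi(h,0,0)+Z_{\delta,\eta}(a,b)+o(1),
 \qquad R\to\infty,
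\]
uniformly for bounded $a,b$. Here $\varphi$ refers to $f$, and
$Z_{\delta,\eta}(a,b)=z(h)$, where $z'=A^{\delta,\eta}z+w_{a,b}$ and $z(0)=0$.

We apply the covering property to $f_R$ and $u=w_{-\epsilon,\epsilon}$, and
let $R\to\infty$. By compactness there is $c\in P$ with
$Z_{\delta,\eta}(c,c)=Z_{\delta,\eta}(-\epsilon,\epsilon)$. Letting
$\eta\to0$, we find $c^\delta\in P$ which satisfies the same equation with
$A^\delta$ in place of $A^{\delta,\eta}$. We multiply its $i$-th component by
$k_i$. By Lemma~\ref{lem:layer},
\[
 (I-M)c^\delta=(I+M)\epsilon+O(\delta).
\]
Any limit point of $c^\delta$ as $\delta\to0$ solves (\ref{eq:nec}).
\qed

We can now answer the question posed in the introduction.

\begin{theorem}
\label{thm:main}
If (H) holds, then a compact convex set is a covering set at time $h$ if and
only if it contains $P_*$. In particular, the smallest covering box is
$[\hat\epsilon]$.

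If (H) fails, then there is no covering set at time $h$.

Both statements remain true if $\mathcal F(J)$ is restricted to $C^\infty$
fields.
\end{theorem}
\textbf{Proof:} Assume (H). By Theorem~\ref{thm:upper}, every compact set
containing $P_*$ is a covering set. Conversely, let $P$ be a convex covering
set, and let $S$ be a diagonal matrix with diagonal entries $\pm1$. The change
of variables $x\mapsto Sx$ preserves $\mathcal F(J)$ and $[\epsilon]$, so $SP$
is also a covering set. By Lemma~\ref{lem:nec} it contains every $c_\prec$.
Thus $P$ contains all vertices of all boxes $[c_\prec]$, and $P\supset P_*$.

Assume now that $\rho(M_\prec)\ge1$ for some order. Multiply the off-diagonal
entries of $J$ by $\sigma\in[0,1]$. This can only shrink $\mathcal F(J)$, and
for $\sigma=0$ it gives $M_\prec=0$. By continuity we may therefore assume
that $\rho(M_\prec)=1$. Let $\ell\ge0$ be a nonzero row vector with
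$\ell M_\prec=\ell$. If a covering set existed, then (\ref{eq:nec}) would give
$0=2\ell\epsilon>0$.

All fields used in Lemma~\ref{lem:nec} are $C^\infty$, which proves the last
statement.
\qed

\section{Formulas for special cases}
\label{sec:cases}

\subsection{An estimate without orders}

Let $N$ be the off-diagonal part of $J$.

\begin{lemma}
\label{lem:cheap}
Assume that $d\ge0$ and
\begin{equation}
 \epsilon+N\Phi(h)(\epsilon+d)\le d. \label{eq:test}
\end{equation}
Then (H) holds and $\hat\epsilon\le d$. As $h\to0$, both $\hat\epsilon$ and
the smallest such $d$ are equal to $\epsilon+2hN\epsilon+O(h^2)$.
\end{lemma}
\textbf{Proof:} Let $M=N\Phi(h)$, so that $0\le M_\prec\le M$. From
(\ref{eq:test}) we have $d>0$ and $Md<d$. Hence $\rho(M)<1$ and
\[
 d\ge(I-M)^{-1}(I+M)\epsilon=\epsilon+2\sum_{k\ge1}M^k\epsilon\ge c_\prec.
\]
For small $h$ this series converges and satisfies (\ref{eq:test}) with
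equality, which gives the expansion of the smallest $d$. If $i$ is the first
element of the order, then $(N_\prec\epsilon)_i=(N\epsilon)_i$. With
(\ref{eq:series}) this gives the expansion of $\hat\epsilon_i$.
\qed

\subsection{One set for all times}

\begin{theorem}
\label{thm:alltime}
Let $J$ be Hurwitz. A set which is a covering set at every time $h>0$ exists
if and only if $J+N_\prec$ is Hurwitz for every order. In this case the
smallest such box is $[d]$, where
\[
 d=\max_\prec\,(J-N_\prec)(J+N_\prec)^{-1}\epsilon.
\]
\end{theorem}
\textbf{Proof:} As $h\to\infty$, the matrix $M_\prec$ increases to
$M^\infty_\prec=-N_\prec J^{-1}$. If all $J+N_\prec$ are Hurwitz, then
$\rho(M^\infty_\prec)<1$. Hence (H) holds for all $h$, and $c_\prec$ increases
to
\[
 (I+M^\infty_\prec)(I-M^\infty_\prec)^{-1}\epsilon
 =(J-N_\prec)(J+N_\prec)^{-1}\epsilon.
\]
Theorem~\ref{thm:main} now identifies the smallest box.

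Conversely, let $P$ be a covering set at all times. Then (H) holds for all
$h$, and $c_\prec\in P$ by Lemma~\ref{lem:nec}. Monotone convergence in
(\ref{eq:series}) shows that $\sum_k(M^\infty_\prec)^k\epsilon$ is finite.
Since $\epsilon>0$, we get $\rho(M^\infty_\prec)<1$, so $J+N_\prec$ is
Hurwitz.
\qed

For a tridiagonal $J$ only one matrix has to be checked. Its characteristic
polynomial depends on the off-diagonal entries through the products
$J_{i,i+1}J_{i+1,i}$, and adding $N_\prec$ doubles each of these. The
condition is therefore that ${\rm diag}(J_{ii})+\sqrt2\,N$ is Hurwitz.

\subsection{Computation of the optimal box}

In general the dependence on the orders is a real computational obstacle.

\begin{theorem}
\label{thm:np}
Given rational $J,\epsilon,h$ satisfying (H), it is NP-hard to compute
$\hat\epsilon$ with an error of at most $h^2/2$ in each coordinate.
\end{theorem}
\textbf{Proof:} Take a directed graph without loops on $\{1,\dots,m\}$, with
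$\nu$ edges. Let $\alpha$ be the maximum, over all orders, of the number of
edges $(i,j)$ with $i\prec j$. Then $\nu-\alpha$ is the size of a minimum
feedback arc set, which is NP-hard to compute \cite{Ka}.

We use the coordinates $0,1,\dots,m$. Let $J_{ij}=1$ if $(i,j)$ is an edge or
if $i=0<j$, and let $J_{ij}=0$ otherwise. Take $\epsilon=\mathbf 1$ and
$h=1/(80m^3)$. The row sums of $J$ are at most $m$. Hence those of $M_\prec$
are at most $e^{mh}-1<1$, and (H) holds. By (\ref{eq:series}),
\[
 c_\prec=\mathbf 1+2hN_\prec\mathbf 1
 +h^2(N_\prec J+2N_\prec^2)\mathbf 1+r_\prec.
\]
The Taylor coefficients of each coordinate of $c_\prec$ in $h$ are nonnegative
and bounded by those of $e^{mh}/(2-e^{mh})$. This function is less than $5$
for $mh=1/2$. Therefore the entries of $r_\prec$ lie between $0$ and
$5(2mh)^3=h^2/2$.

Moving $0$ to the first place in the order decreases no entry of $N_\prec$.
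For orders starting with $0$ we have $(N_\prec J\mathbf 1)_0=\nu$, while
$(N_\prec^2\mathbf 1)_0$ is the number of edges $(i,j)$ with $i\prec j$. Thus
\[
 0\le\hat\epsilon_0-1-2mh-(\nu+2\alpha)h^2\le h^2/2.
\]
An approximation of $\hat\epsilon_0$ within $h^2/2$ therefore determines
$\alpha$.
\qed

\section{Estimates based on norms}
\label{sec:norms}

\subsection{Logarithmic norms}

Let $\mu(A)=\lim_{s\to0^+}(\|I+sA\|-1)/s$ be the logarithmic norm. In
\cite{KZ} a bound on $\mu(Df)$ can be used in place of (\ref{eq:J}). For our
question this is not so.

\begin{lemma}
Let $\R^2$ carry the Euclidean norm or the maximum norm, and let $l\in\R$. For
no $h>0$ is there a bounded set of constants which reproduces all time-$h$
endpoints of (\ref{eq:incl}) for all smooth $f$ with $\mu(Df)\le l$.
\end{lemma}
\textbf{Proof:} For the Euclidean norm, identify $\R^2$ with $\mathbb C$ and
take $f(x)=(l+i\omega)x$, $x_0=0$. The input $re^{i\omega t}$, where
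$r=\min(\epsilon_1,\epsilon_2)$, reaches a point of modulus
$r\int_0^he^{ls}ds$. A constant $c$ reaches a point of modulus at most
$\|c\|(1+e^{lh})/\omega$. Now let $\omega\to\infty$.

For the maximum norm, take $J_{11}=J_{22}=l-b$ and $J_{12}=J_{21}=b>0$. Every
$f\in\mathcal F(J)$ satisfies $\mu(Df)\le l$. But
\[
 \rho(M_\prec)=\frac b2\int_0^h\big(e^{ls}-e^{(l-2b)s}\big)ds>1
\]
for large $b$, and Theorem~\ref{thm:main} applies.
\qed

\subsection{Lipschitz constants}

We define
\[
 \kappa(\tau)=\int_0^1e^{-\tau s(1-s)}ds,\qquad
 \Lambda(\tau)=\frac{2\kappa(\tau)}{2-\tau\kappa(\tau)}
 \quad\mbox{for }0\le\tau<\tau_*,
\]
where $\tau_*=3.4161\ldots$ is the first positive root of
$\tau\kappa(\tau)=2$. For $\tau\ge\tau_*$ we put $\Lambda(\tau)=\infty$. Near
zero, $\Lambda(\tau)=1+\tau/3+O(\tau^2)$. We will use Samoilenko's operator
(see \cite{RS})
\[
 (Tw)(t)=(1-t)\int_0^tw(s)\,ds+t\int_t^1w(s)\,ds.
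\]

\begin{lemma}
\label{lem:T}
Let $0\le\tau<\tau_*$ and $w\in L^1(0,1)$. If $w\le1+\tau Tw$, then
$\int_0^1w\le\Lambda(\tau)$. If $w=1+\tau Tw$, then
$\int_0^1w=\Lambda(\tau)$.
\end{lemma}
\textbf{Proof:} Let $m=\int_0^1w$ and $V(t)=\int_0^tw-m/2$. Then
$Tw=(1-2t)V+m/2$, so the assumption reads
\[
 \frac{d}{dt}\big(e^{-\tau t(1-t)}V\big)\le(1+\tau m/2)\,e^{-\tau t(1-t)}.
\]
Integration gives $m\le(1+\tau m/2)\kappa(\tau)$, with equality in the second
case.
\qed

\begin{theorem}
\label{thm:lip}
Let $L,h,r>0$ and $\tau=Lh$.

Assume that $\tau<\tau_*$ and that $f\in C^1(\R^n,\R^n)$ satisfies
$\|Df\|\le L$ in the operator norm of some norm on $\R^n$. Then for every
$x_0$ and every measurable $u$ with $\|u(t)\|\le r$ there is $c$ such that
\[
 \varphi(h,x_0,u)=\varphi(h,x_0,c),\qquad\|c\|\le\Lambda(\tau)\,r.
\]

For any $\tau>0$ and $0\le\lambda<\Lambda(\tau)$, the conclusion with
$\lambda$ in place of $\Lambda(\tau)$ fails for some $n$ and some $C^\infty$
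field with $\|Df\|\le L$ in the maximum norm.
\end{theorem}
\textbf{Proof:} After a rescaling, $h=r=1$ and $L=\tau$. Let (\ref{eq:bvp})
hold with $\|A\|\le\tau$ and $\|u\|\le1$, and put $g=Az+u$. Then
\begin{equation}
 c=\int_0^1g,\qquad z(t)=(1-t)\int_0^tg-t\int_t^1g. \label{eq:green}
\end{equation}
The function $w=1+\tau\|z\|$ satisfies $\|g\|\le w$, and hence
$w\le1+\tau Tw$. By Lemma~\ref{lem:T},
$\|c\|\le\int_0^1w\le\Lambda(\tau)$. The first assertion follows from
Lemma~\ref{lem:cont}.

For the second assertion we use the maximum norm. Choose
$0<\sigma<\min(\tau,\tau_*)$ with $\Lambda(\sigma)>\lambda$. The functions
$w_0=1$, $w_{k+1}=1+\sigma Tw_k$ increase with $k$. By Lemma~\ref{lem:T} their
integrals are bounded. Their limit solves $w=1+\sigma Tw$, so
$\int_0^1w_k\to\Lambda(\sigma)$.

We call a solution $(A,u,c,z)$ of (\ref{eq:bvp}), in any dimension,
\emph{triangular} if $A(t)$ is strictly lower triangular, $\|A\|\le\sigma$ and
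$\|u\|\le1$. Its \emph{profile} is $\omega=1+\sigma\|z\|$. Given a measurable
scalar function $g$ with $|g|\le\omega$, we can append a coordinate satisfying
$z_{\rm new}'=g-\int_0^1g$. Indeed, let $j(t)$ be the first index with
$|z_{j(t)}(t)|=\|z(t)\|$. We take $u_{\rm new}=g/\omega$ and
$c_{\rm new}=\int_0^1g$. In the new row of $A$ we put the single entry
$\sigma\sgn(z_{j(t)})g/\omega$ in column $j(t)$. The extended solution is
triangular.

For $g(t)=\omega(t)\sgn(s-t)$, formula (\ref{eq:green}) gives
$z_{\rm new}(s)=(T\omega)(s)$. Keeping $\omega$ fixed, we append such a
coordinate for each $s$ in a fine grid. These coordinates have a common
Lipschitz constant, and $T\omega$ is continuous. So for any $\eta>0$ the new
profile can be made at least $1+\sigma T\omega-\eta$. We start from the zero
solution, whose profile is $w_0$. By induction, for every $k$ and $\eta>0$
there is a triangular solution with profile at least $w_k-\eta$. Appending one
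more coordinate, with $g$ equal to this profile, we obtain a triangular
solution with $\|c\|>\lambda$. By triangularity, (\ref{eq:bvp}) determines
$c_1,c_2,\dots$ one after another. Hence for the system $y'=A(t)y+u$,
$y(0)=0$, no constant of norm at most $\lambda$ gives the same endpoint as
$u$.

It remains to make this example smooth and autonomous. Take smooth compactly
supported $A_\nu$ with $\|A_\nu\|\le\sigma$ and $A_\nu\to A$ in $L^1(0,1)$.
For inputs of norm at most $1+\lambda$, the solutions of the corresponding
linear systems starting at $0$ stay inside a fixed open cube. Let $\psi$ be a
smooth bounded $1$-Lipschitz map equal to the identity on this cube. Consider
the field
\[
 f(\vartheta,y)=\big(R,\ A_\nu(\vartheta/R)\,\psi(y)\big),
 \qquad\vartheta\in\R,
\]
with the initial condition $0$. For fixed $\nu$ and large $R$ we have
$\|Df\|\le\sigma+O(1/R)\le\tau$. For bounded inputs
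$\vartheta(t)/R=t+O(1/R)$. Suppose that the endpoint for the input $(0,u)$
were always reached by a constant of norm at most $\lambda$. Letting first
$R\to\infty$ and then $\nu\to\infty$, we would obtain by compactness such a
constant for the triangular system. This is a contradiction.
\qed

\section{One step of the algorithm}

Theorem~\ref{thm:upper} and Lemma~\ref{lem:cheap} allow one to use a rigorous
ODE solver for (\ref{eq:incl}) without modifying it.

\medskip\noindent
\textbf{Input data:} a time step $h$ and a set $X_k$ of initial conditions.

\noindent
\textbf{Output data:} a set $X_{k+1}$ containing the time-$h$ endpoints of all
solutions of (\ref{eq:incl}) starting in $X_k$.

\begin{description}
\item[1.] Choose $d>\epsilon$. Find an open convex a priori bound $W$ for the
solutions of $x'\in f(x)+[d]$ on $[0,h]$ starting in $X_k$.
\item[2.] Compute $J$ on $W$ and check (\ref{eq:test}). If the check fails,
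change $d$ or decrease $h$ and return to part 1.
\item[3.] Obtain $X_{k+1}$ by applying the solver to $x'=f(x)+c$ with
$x(0)\in X_k$ and $c\in[d]$.
\end{description}

The matrix $\Phi(h)$ needed in part 2 is the one already evaluated in
\cite[Section~6.3]{KZ}. Condition (\ref{eq:test}) persists for shorter times,
so the enclosures which the solver gives between the time steps are also valid
for (\ref{eq:incl}). The constant $c$ depends on the trajectory and on the
time interval. The parameters in different steps must therefore be treated as
independent.

\section{Examples, discussion}

\subsection{The bounds of the harmonic oscillator}

For $f(x)=(x_2,-x_1)$ we have $J_{11}=J_{22}=0$ and $J_{12}=J_{21}=1$. The
order $1\prec2$ gives
\[
 M_\prec=\begin{pmatrix}\cosh h-1&\sinh h\\0&0\end{pmatrix},
\]
and the other order is symmetric. Hence $h_*=\ln(2+\sqrt3)\approx1.317$ and
\[
 \hat\epsilon_1=\frac{\epsilon_1\cosh h+2\epsilon_2\sinh h}{2-\cosh h},
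 \qquad
 \hat\epsilon_2=\frac{\epsilon_2\cosh h+2\epsilon_1\sinh h}{2-\cosh h}.
\]
For $\epsilon_1=\epsilon_2$, Lemma~\ref{lem:cheap} gives the factor
$e^h/(2-e^h)$, which requires $h<\ln2$. Table~\ref{tab:osc} compares these
formulas with Theorem~\ref{thm:lip} for $L=1$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$h$ & Theorem~\ref{thm:main} & Lemma~\ref{lem:cheap} &
Theorem~\ref{thm:lip}\\ \hline
0.01 & 1.020 & 1.020 & 1.003\\
0.1 & 1.211 & 1.235 & 1.034\\
0.5 & 2.487 & 4.693 & 1.196\\
1 & 8.521 & -- & 1.475\\ \hline
\end{tabular}
\caption{Enlargement factors for $\epsilon_1=\epsilon_2$, rounded values.
\label{tab:osc}}
\end{center}
\end{table}

The last column is smaller because a Lipschitz constant also bounds the
diagonal of $Df$ from below. Theorem~\ref{thm:main} is optimal for the class
$\mathcal F(J)$, and a particular field may need less. Its advantage is that
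it allows arbitrarily strong diagonal damping, which occurs for example in
Galerkin projections of dissipative PDEs.

\subsection{Contracting systems}

Let $J_{11}=J_{22}=-1$ and $J_{12}=J_{21}=b$, where $0\le b<1$. Every
$f\in\mathcal F(J)$ generates a contraction in the maximum norm, and by
(\ref{eq:KZ}) the reachable sets from a point stay bounded for all positive
times. Nevertheless, by Theorem~\ref{thm:alltime}, one set of constants works
for all these fields and all times only when $b<1/\sqrt2$. For
$b>1/\sqrt2$ we have $\rho(M^\infty_\prec)=b^2/(1-b^2)>1$. The critical step
is then finite, so the obstruction found in \cite{KZ} for the undamped
oscillator is present also in this class of uniformly contracting systems.

\begin{thebibliography}{KZ}

\bibitem[BP]{BP} A. Berman, R. J. Plemmons, \emph{Nonnegative Matrices in the
Mathematical Sciences}, SIAM, Philadelphia, 1994.

\bibitem[KZ]{KZ} T. Kapela, P. Zgliczy\'nski, A Lohner-type algorithm for
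control systems and ordinary differential inclusions, \emph{Discrete Contin.
Dyn. Syst. Ser. B} 11 (2009), 365--385. The numbering used here is that of the
arXiv version of December 2007.

\bibitem[Ka]{Ka} R. M. Karp, Reducibility among combinatorial problems, in
\emph{Complexity of Computer Computations}, Plenum, New York, 1972, 85--103.

\bibitem[Lo]{Lo} R. J. Lohner, Computation of guaranteed enclosures for the
solutions of ordinary initial and boundary value problems, in
\emph{Computational Ordinary Differential Equations}, Clarendon Press, Oxford,
1992.

\bibitem[RS]{RS} M. Ront\'o, A. M. Samoilenko, \emph{Numerical-Analytic
Methods in the Theory of Boundary-Value Problems}, World Scientific, 2000.

\bibitem[Se]{Se} M. Serry, Convergent under-approximations of reachable sets
and tubes for linear uncertain systems, arXiv:2002.04086.

\bibitem[V]{V} V. M. Veliov, On the time-discretization of control systems,
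\emph{SIAM J. Control Optim.} 35 (1997), 1470--1486.

\bibitem[ZC]{ZC} S. \v{Z}ivanovi\'c Gonzalez, P. Collins, L. Geretti,
D. Bresolin, T. Villa, Higher order method for differential inclusions,
arXiv:2001.11330.

\end{thebibliography}

\end{document}
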